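# SUBANALYTIC LOCAL MINIMA ARE KUHN-TUCKER INVEX, WITH A LIPSCHITZ GRADIENT AS KERNEL

Claude

*Autonomous unpublished manuscript*

Invexity makes the Kuhn-Tucker conditions sufficient for a minimum. A converse is proved here for a locally Lipschitz subanalytic objective on a closed subanalytic feasible set. It needs no constraint qualification and no second order hypothesis. Near each local minimum the problem is invex in Martin's Kuhn-Tucker sense, with a kernel $-\nabla\phi$, where $\nabla\phi$ is Lipschitz and $\phi$ is close to half the squared distance from the minimum. A continuously differentiable kernel need not exist. A coercive invex function of the same class has a locally Lipschitz gradient kernel on the whole space. Consequently, near any local minimum of such a problem, the projected stochastic subgradient method obeys the basic estimate known for convex problems, with constants depending on the problem.

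## 1. Introduction

A locally Lipschitz function $f:\mathbb R^n\to\mathbb R$ is *invex*, with *kernel* $\eta$, if

$$f(x)-f(w)\ge\langle p,\eta(x,w)\rangle\qquad(p\in\partial f(w))\tag{1}$$

for all $x$ and $w$. Here $\partial f(w)$ is Clarke's subdifferential, the convex hull of the limits of gradients at points tending to $w$. Hanson [11] introduced the property for differentiable functions. Craven [6] extended it to vector functions and cones, in order to treat the problem

$$\text{Minimize } f(x)\text{ subject to } -g(x)\in S,\tag{2}$$

where $g$ is differentiable and $S$ is a closed convex cone, with dual cone $S^*$.

A feasible $w$ is a *Kuhn-Tucker point* if $-g'(w)^T\theta\in\partial f(w)$ for some $\theta\in S^*$ with $\theta^Tg(w)=0$. Following Martin [15], call (2) *Kuhn-Tucker invex* on a set $U$ if, for all feasible $x,w\in U$, (1) holds and also

$$\theta^Tg'(w)\eta(x,w)\le0\quad\text{whenever }\theta\in S^*,\ \theta^Tg(w)=0.\tag{3}$$

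Each Kuhn-Tucker point in $U$ then minimizes $f$ over the feasible part of $U$.

The mere existence of a kernel says little, since (1) can be solved for $\eta$ whenever every stationary point is a minimum [7]; see the criticism in [23]. The substantial question is which minima admit a kernel resembling the convex kernel $x-w$. Craven [6] studied twice differentiable kernels at a fixed base point. He obtained a necessary and a sufficient second order condition, and exhibited a local minimum lying between them. Smart [20] studied continuity of kernels, and Nishioka [17] constructed kernels for particular classes of functions. The algorithms of [1] require the kernel to be known.

For a convex problem with minimum at $u$, one may take $\eta(x,w)=u-w$. This kernel is Lipschitz, and it is the gradient of $-\frac12\|w-u\|^2$. The usual analysis of subgradient methods rests on these two properties. It will be shown that every subanalytic local minimum has a kernel with both.

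Subanalytic sets and functions are as in [2]. They include all semialgebraic sets and functions, and all real analytic functions. The feasible set of (2) is subanalytic if $g$ is analytic or semialgebraic and $S$ is semialgebraic. Write $C^{1,1}$ for the functions with Lipschitz gradient. Call a vector *tangent* to a set $F$ at $w$ if it equals $\gamma'(0)$ for a $C^1$ curve $\gamma:(-1,1)\to F$ with $\gamma(0)=w$. The main result is a form of Euler's identity for homogeneous functions.

**THEOREM 1.** *Let $D\subset\mathbb R^n$ be a closed ball, $u$ an interior point, $F\subset D$ a compact subanalytic set, and $f_1,\dots,f_q$ Lipschitz subanalytic functions on $D$. Let $0<\delta<1$. Then there exist $\phi\in C^{1,1}(\mathbb R^n)$, $\varepsilon>0$ and $\Lambda<\infty$ such that:*

*(a) $\|\nabla\phi(w)-(w-u)\|\le\delta\|w-u\|$ whenever $\|w-u\|\le\varepsilon$;*

*(b) $\nabla\phi(w)$ is tangent to $F$ at each $w\in F$;*

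*(c) if $w\in\operatorname{int}D$, $|f_j(w)-f_j(u)|\le\varepsilon$ and $p\in\partial f_j(w)$, then*

$$\langle p,\nabla\phi(w)\rangle=\kappa\,\bigl(f_j(w)-f_j(u)\bigr)\quad\text{for some }\kappa\in[1-\delta,\Lambda].$$

This is proved in Sections 2 and 3. It gives the following converse to the sufficiency theorems.

**THEOREM 2.** *Let $f$ be locally Lipschitz and subanalytic, let $F$ be closed and subanalytic, and let $u$ be a local minimum of $f$ on $F$. For each $\delta\in(0,1)$ there exist a ball $U$ about $u$ and $\phi\in C^{1,1}(\mathbb R^n)$, with $\phi(u)=0$, such that $\nabla\phi$ is tangent to $F$ on $F\cap U$, and*

$$\|\nabla\phi(w)-(w-u)\|\le\delta\|w-u\|\qquad(w\in\mathbb R^n),\tag{4}$$

$$\langle p,\nabla\phi(w)\rangle\ge f(w)-f(u)\ge0\qquad(w\in F\cap U,\ p\in\partial f(w)).\tag{5}$$

*Hence, when (2) has such an objective and such a feasible set, a Kuhn-Tucker point is a local minimum if and only if (2) is Kuhn-Tucker invex on some neighbourhood of it, with a kernel $\eta(x,w)=-\nabla\phi(w)$, $\phi\in C^{1,1}$.*

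Proof. Apply Theorem 1 on a ball about $u$, with $\delta'=\delta/10$. Divide the resulting function by $1-\delta'$, subtract its value at $u$, and write the result as $\frac12\|w-u\|^2+h(w)$. For $\|w-u\|\le\varepsilon$,

$$\|\nabla h(w)\|\le4\delta'\|w-u\|,\qquad |h(w)|\le2\delta'\|w-u\|^2.$$

Choose a smooth $\chi$, with $0\le\chi\le1$ and $\|\nabla\chi\|\le3/\varepsilon$, equal to $1$ near $u$ and supported in $\|w-u\|\le\varepsilon$. Then $\phi=\frac12\|w-u\|^2+\chi h$ satisfies (4), and has the other properties on a small ball $U$.

For feasible $x,w\in U$, (1) follows from (5), because $f(x)\ge f(u)$. For $\theta$ as in (3), $\theta^Tg$ attains its maximum over $F$ at $w$. So its derivative along a tangent vector is zero, which gives (3). Conversely, (1) and (3) at a Kuhn-Tucker point $u$ give $f(x)-f(u)\ge-\theta^Tg'(u)\eta(x,u)\ge0$. □

The minimum may be degenerate and need not be isolated, and $F$ may be singular. With $\phi$ a multiple of $\|w-u\|^2$, (5) is the hypothesis of quasar-convexity [12]. That hypothesis fails for simple polynomials, whereas (5) always holds for a slightly deformed $\phi$.

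The pointwise ancestor of Theorem 1 is the Bochnak-Łojasiewicz inequality $|f(w)-f(u)|\le C\|w-u\|\,\|\nabla f(w)\|$ for analytic $f$ [3]. Gradient inequalities for Clarke subgradients are given in [4]. Such inequalities supply a descent direction at each point, without relating the directions at different points.

Vector fields along which an analytic function grows in proportion to itself occur in Palamodov's work on instability of equilibria [18], where resolution of singularities is used. A recent preprint on that problem [24] uses derivations of valued fields. No priority is claimed here for fields that are not gradients. The contribution is a single field which is Lipschitz, is a gradient, and respects nonsmooth functions and singular constraints. The tools are Lipschitz stratifications [16], [19] and the finiteness principle of Fefferman and Shvartsman [10]. The convex sets $\Gamma(x)$ and the use of Helly's theorem in Section 2 are modelled on [10].

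For the stochastic subgradient method on functions of this kind, Davis, Drusvyatskiy, Kakade and Lee [9] proved that cluster points of bounded runs are stationary. Rates of approach to stationarity are known under weak convexity [8]. For the deterministic method, stratifications have been used to prove convergence with steps of order $1/k$ [14], and stationarity rates depending on the stratification [5]. Theorem 4 below gives the convex order $N^{-1/2}$ for objective values near any local minimum. It also gives convergence to any local minimum which is a cluster point, for all square summable steps. It makes no assertion about saddle points, and its constants are not estimated.

## 2. Tangent fields on a subanalytic set

Let $X\subset\mathbb R^m$ be compact and subanalytic, with $0\in X$. Let finitely many compact subanalytic subsets of $X$ be given, one of them being $\{0\}$. Denote by $B$ the closed unit ball. Four published results will be used.

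**(A)** (Parusiński [19], extending Mostowski [16].) There are compact subanalytic sets $X^0\subset\dots\subset X^m=X$ with the following properties. Each $X^k\setminus X^{k-1}$ is empty or a $k$-dimensional analytic submanifold. Each given subset is a union of connected components of these manifolds; in particular $0\in X^0$. Let $T_a$ be the tangent space at $a\in X$ to the manifold containing $a$, and call a vector field *stratified* if its value lies in $T_a$ at each $a\in X$ where it is defined. There is a constant $C$ such that, for $k\ge1$ and compact $W$ with $X^{k-1}\subset W\subset X^k$, each stratified $1$-Lipschitz field on $W$ extends to a stratified $C$-Lipschitz field on $X^k$.

**(B)** (Kurdyka [13].) A bounded subanalytic set is a finite union of subanalytic sets, in each of which any two points $a,b$ are joined by an arc of length at most $C\|a-b\|$.

**(C)** (Uniformization and normal crossings [2, Theorem 0.1 and Section 4].) Let $Y$ be a compact subanalytic set in a Euclidean space, on which finitely many analytic functions are given. Then $Y$ is the image of a compact analytic manifold under an analytic map with this property. Near each point there are coordinates in which each function pulls back to zero, or to a monomial times a nonvanishing analytic function.

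**(D)** (Fefferman and Shvartsman [10, Theorem 1.1].) Assign a nonempty compact convex subset of $\mathbb R^m$ to each point of a metric space. If every restriction to at most $2^m$ points has a $\lambda$-Lipschitz selection, then there is a $C(m)\lambda$-Lipschitz selection on the whole space.

Fix a stratification as in (A). Let $P_a$ be the orthogonal projection onto $T_a$, and $N_a=I-P_a$. In this section and the next, constants denoted by $C$, or implied by $O$, $\lesssim$ and $\asymp$, depend only on the stratified set and on its decomposition by (B).

For $x\in\mathbb R^m$ and $\rho>0$, define

$$\Gamma(x)=\{Z(x):Z\text{ is a stratified 1-Lipschitz field on }\mathbb R^m\},\qquad\Gamma(x,\rho)=\Gamma(x)+\rho B.$$

The set $\Gamma(x)$ is compact, convex and symmetric, and

$$\Gamma(y)\subset\Gamma(x)+\|x-y\|B,\qquad\Gamma(0)=\{0\},\qquad\Gamma(a)\subset T_a\quad(a\in X).\tag{6}$$

**LEMMA 1.** *There are compact sets $\{0\}=A_0\subset A_1\subset\dots\subset A_J=X$ with the following property. Write $d_i=\operatorname{dist}(\cdot,A_i)$. If $a,b\in A_i\setminus A_{i-1}$ and $d=d_{i-1}(a)$, then*

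$$T_a\cap dB\subset C\Gamma(a),\quad\text{and hence}\quad P_a\Gamma(a,r+d)\subset C\Gamma(a,r)\quad(r>0);\tag{7}$$

$$\|N_a-N_b\|\le C\|a-b\|/d,\qquad\|N_a(b-a)\|\le C\|a-b\|^2/d.\tag{8}$$

Proof. First adjoin the other points of $X^0$, one at a time; for these there is nothing to prove. Then, for $k=1,2,\dots$ in turn, decompose $X^k\setminus X^{k-1}$ by (B), and adjoin the closures of the pieces one at a time.

Write $\Delta=\operatorname{dist}(\cdot,X^{k-1})$. It suffices to prove (7) and (8) with $\Delta(a)\ge d$ in place of $d$. Let $v\in T_a$ with $\|v\|\le\Delta(a)$. The field equal to $v$ at $a$ and to zero on $X^{k-1}$ is $1$-Lipschitz. Extend it to $X$ by repeated use of (A), and to $\mathbb R^m$ by Kirszbraun's theorem. This proves (7).

Together with (6), it follows that

$$\|N_zP_a\|+\|N_aP_z\|\le C\|z-a\|/\Delta(a)$$

for $a,z\in X^k\setminus X^{k-1}$ with $\|z-a\|\le\Delta(a)/2$. For more distant $z$ the inequality is trivial. Since $N_a-N_z=N_aP_z-P_aN_z$, the first part of (8) follows. For $a,b$ in one piece, joined by an arc $\gamma$ as in (B), the formula $N_a(b-a)=\int N_aP_\gamma\gamma'$ gives the second part. It extends by continuity to points of the closure outside $X^{k-1}$. □

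Set $t(\rho)=\log(3+1/\rho)$. This function decreases and exceeds $1$, the function $\rho\,t(\rho)$ increases, and

$$|t(\rho)-t(\sigma)|\le|\log(\rho/\sigma)|.\tag{9}$$

The next lemma provides a field which, up to the sets $\Gamma$, stretches each distance $r$ at the rate $t(r)$.

**LEMMA 2.** *There is a stratified field $\xi$ on $X$ such that, for distinct $a,b\in X$ and all $r>0$,*

$$\xi(b)-\xi(a)-t(\|b-a\|)(b-a)\in C\,\Gamma(a,\|b-a\|),\tag{10}$$

$$\xi(a)\in C\,t(r)\,\Gamma(a,r).\tag{11}$$

Proof. Call a stratified field $\zeta$ on a finite subset of $X$ *admissible* if, for distinct points $y,z$ of that subset,

$$\|\zeta(y)-\zeta(z)-t(\|y-z\|)(y-z)\|\le C_0\|y-z\|.$$

Let $n_0=2^m+3$ and $n_1=(m+1)n_0$. It will first be shown that, for suitable $C_0$, every set of at most $n_1$ points carries an admissible field.

Consider tuples $(a_1,\dots,a_{n_1})$ with $a_j\in X^{k_j}\setminus X^{k_j-1}$. There are finitely many choices of the $k_j$. Apply (C) to $Y=\prod_jX^{k_j}$ and to the coordinates of all the differences $a_j-a_l$. Cover the resulting manifold by finitely many compact coordinate cubes of the kind provided by (C). Choose a point $y$ above the given tuple, and at $y$ take the vector

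$$V=\sum_\alpha y_\alpha\log(1/|y_\alpha|)\,\partial/\partial y_\alpha,$$

omitting terms with $y_\alpha=0$.

If $h$ is a monomial times a nonvanishing function, then $Vh=h\log(1/|h|)+O(|h|)$, with $Vh=0$ when $h(y)=0$. If $h$ is a coordinate of a vector $v$, then $|h|\log(\|v\|/|h|)\le\|v\|$. Also $t(r)-\log(1/r)$ is bounded for bounded $r$. So the vectors $\zeta(a_j)=Va_j$ satisfy the required inequality. The map $a_j$ takes values in $X^{k_j}$, and avoids the closed set $X^{k_j-1}$ near $y$. Hence $Va_j\in T_{a_j}$, and $\zeta$ is admissible.

Now fix $a\in X$. For each set of at most $n_0$ points containing $0$ and $a$, the values at $a$ of its admissible fields form a compact convex set. Any $m+1$ of these convex sets intersect, by the previous paragraph. By Helly's theorem they have a common point. Call it $\xi(a)$.

Let $v$ be the left side of (10), and $r=\|b-a\|$. Assign to $a$ the set $T_a\cap(v+C_0rB)$, and to each other $y\in X$ the set $T_y\cap2C_0\|y\|B$. Given at most $2^m$ points, adjoin $0,a,b$. On the enlarged set choose admissible fields $\zeta,\zeta'$ with $\zeta(a)=\xi(a)$ and $\zeta'(b)=\xi(b)$. Then $\zeta'-\zeta$ is a $2C_0$-Lipschitz selection of the assigned sets. By (D) and Kirszbraun's theorem there is a stratified $C$-Lipschitz field $Z$ on $\mathbb R^m$ with $\|Z(a)-v\|\le C_0r$. This proves (10).

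Finally, (11) holds on $A_0$, since $\xi(0)=0$. Assume it on $A_{i-1}$. Let $a\in A_i\setminus A_{i-1}$, let $b$ be a nearest point of $A_{i-1}$, and set $\sigma=r+\|a-b\|$. Then (11) at $(b,\sigma)$, with (10) and (6), gives $\xi(a)\in Ct(\sigma)\Gamma(a,\sigma)$. Apply $P_a$, and use (7) and $t(\sigma)\le t(r)$. □

By John's ellipsoid theorem, there is a positive semidefinite symmetric matrix $E(x)$ with $E(x)B\subset\Gamma(x)\subset\sqrt m\,E(x)B$. Define the symmetric matrix

$$L(x,\rho)=t\bigl(E(x)+\rho I\bigr).$$

It has the following properties:

$$0\le L(x,\rho)\le t(\rho)I,\qquad N_aL(a,\rho)=t(\rho)N_a\quad(a\in X);\tag{12}$$

$$L(x,\rho)v-t(\rho)v\in\Gamma(x)\quad\text{if }\|v\|\le\rho;\tag{13}$$

$$\|L(x,\rho)-L(y,\sigma)\|\le C\quad\text{if }\|x-y\|\lesssim\rho\asymp\sigma.\tag{14}$$

Here (12) is immediate. For (13), note that $\rho\,|t(s+\rho)-t(\rho)|\le s$ for each eigenvalue $s$ of $E(x)$, by (9). For (14), set $W=E(x)+\rho I$ and $W'=E(y)+\sigma I$. By (6), each of the ellipsoids $WB$ and $W'B$ lies in a constant multiple of the other. Thus $C^{-2}W^2\le W'^2\le C^2W^2$. The square root and the logarithm preserve the order of positive definite matrices, and inversion reverses it. Hence $\|t(W)-t(W')\|\le\log C$.

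## 3. Construction of the potential

The field $\xi$ need not be a gradient, and its rates $t(r)$ are unbounded. A potential will be built over $A_0,A_1,\dots$ in succession, whose gradient follows a slowly varying multiple of $\xi$. The multiples are chosen to keep the rates bounded.

Fix a number $K\ge4(J+1)$. **No constant $C$, explicit or implied, will depend on $K$.** For $x\in\mathbb R^m$ and $r>0$, define the following functions of the pair $(x,r)$, with $t_{-1}=0$:

$$\rho_i=r+d_i(x),\qquad t_i=t(\rho_i),\qquad c_i=\prod_{j=0}^i\min\Bigl\{1,\frac{K(t_{j-1}+K)}{t_j}\Bigr\},$$

$$\ell_i=c_it_i,\qquad e_i=1+\ell_i/K,\qquad H_i=c_iL(x,\rho_i).$$

The matrix $H_i$ is the intended Hessian at scale $r$, and $e_i$ measures the permitted error.

One has $\ell_0=\min\{t_0,K^2\}$ and $\ell_i=c_{i-1}\min\{t_i,K(t_{i-1}+K)\}$. Since $t_i\ge t_{i-1}$ and $c_i\le1$, it follows that

$$0\le\ell_i-\ell_{i-1}\le\log(\rho_{i-1}/\rho_i),\qquad 0\le(c_{i-1}-c_i)t_{i-1}\le\ell_i/K,\tag{15}$$

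$$\min\{t_i,K^2\}\le\ell_i\le K(\ell_{i-1}+K).\tag{16}$$

For the second part of (15), observe that $c_i\ne c_{i-1}$ implies $\ell_i\ge K\ell_{i-1}$. For the lower bound in (16), consider the first factor of $c_i$ which is less than $1$, if there is one. By (16), all $\ell_i$ and $e_i$ are bounded when $K$ is fixed.

These weights vary slowly. Let primes denote values at another pair $(x',r')$, and suppose that $|\log(\rho'_j/\rho_j)|\le\tau$ for all $j\le i$. In the $j$th factor of $c_i$, the denominator may be replaced by $\max\{t_j,K^2\}$ without changing that factor. So, by (9), the logarithm of each factor changes by at most $2\tau/K$. Hence

$$|c_i'-c_i|\,t_i+|\ell_i'-\ell_i|\le C\tau\exp(\tau/2)\,e_i.\tag{17}$$

Two cases will be used. First, call the pairs *$i$-close* if $\|x-x'\|\lesssim\rho_i\asymp\rho_i'$. Then $\rho_j\asymp\rho_j'$ for every $j\le i$. By (12), (14) and (17),

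$$|c_j'-c_j|\,t_j+|\ell_j'-\ell_j|+\|H_j'-H_j\|\le Ce_j,\qquad e_j'\asymp e_j\qquad(j\le i).\tag{18}$$

Second, for $0<s\le r$, taking $\tau=\log(r/s)$ gives

$$s\,|\ell_i(x,s)-\ell_i(x,r)|+s\,e_i(x,s)\le C\,r\,e_i(x,r).\tag{19}$$

**LEMMA 3.** *For $i=0,\dots,J$ there is a $C^1$ function $\Phi_i$ on $\mathbb R^m$ such that, for all $r>0$,*

$$\|\nabla\Phi_i(y)-\nabla\Phi_i(x)-H_i(x,r)(y-x)\|\le C\,e_i(x,r)\,r\qquad(\|y-x\|\le r),\tag{20}$$

$$\nabla\Phi_i(a)\in T_a,\qquad\nabla\Phi_i(a)-c_i(a,r)\xi(a)\in C\,e_i(a,r)\,\Gamma(a,r)\qquad(a\in A_i).\tag{21}$$

Proof. Let $l(s)=\min\{t(s),K^2\}$ and $\Phi_0(x)=\int_0^{\|x\|}s\,l(s)\,ds$. Then (21) is trivial. Since $E(x)\le\|x\|I$, one has $H_0=l(\rho_0)I+O(1)$. For $s=\|x\|$ or $s=\|y\|$,

$$s\,|l(s)-l(\rho_0)|\le s\log(\rho_0/s)\le\rho_0-s\le2r.$$

This gives (20) for $i=0$. Suppose now that $\Phi_{i-1}$ has been constructed.

*Step 1: comparison with $\xi$.* Fix $a\in X$ and $r>0$. Write $\sigma$, $c$, $e$ for $\rho_{i-1}$, $c_{i-1}$, $e_{i-1}$ at $(a,r)$, and set $\mu=\nabla\Phi_{i-1}-c\,\xi$ on $X$. Then

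$$\mu(z)\in Ce\,\Gamma(a,\sigma)\qquad(z\in X,\ \|z-a\|\le\sigma).\tag{22}$$

To see this, note that $(a,\sigma)$ and $(a,r)$ are $(i-1)$-close. So (20), (18) and (13) give

$$\nabla\Phi_{i-1}(z)-\nabla\Phi_{i-1}(a)\in c\,t(\sigma)(z-a)+Ce\,\Gamma(a,\sigma).$$

By (10) and (9), $\xi(z)-\xi(a)\in t(\sigma)(z-a)+C\Gamma(a,\sigma)$. Thus $\mu(z)-\mu(a)\in Ce\,\Gamma(a,\sigma)$, and it suffices to prove (22) for one $z$.

Take $z\in A_{i-1}$ nearest to $a$. The pair $(z,\sigma)$ is $(i-1)$-close to $(a,r)$. Apply (21) at $(z,\sigma)$, and replace $c_{i-1}(z,\sigma)$ by $c$, using (11) and (18). With (6), this proves (22).

*Step 2: the normal component.* For $a\in A_i$, define $\nu(a)=-N_a\nabla\Phi_{i-1}(a)$. This vanishes on $A_{i-1}$. For $a,b\in A_i$ with $\|a-b\|\le r$, and $e$ as in Step 1,

$$\|\nu(a)-\nu(b)\|\le Cer,\qquad|\langle\nu(a),b-a\rangle|\le Cer^2.\tag{23}$$

Indeed $\nu(z)=-N_z\mu(z)$, since $\xi$ is stratified. By (22) and (6), $\|\nu(a)\|$ and $\|\nu(b)\|$ are at most $Ce\sigma$. This proves (23) if $d_{i-1}(a)\le2r$.

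Otherwise $a,b\notin A_{i-1}$ and $\sigma\asymp d_{i-1}(a)$, so (8) applies. The second inequality then follows from $\|N_a(b-a)\|\le Cr^2/\sigma$. For the first, write

$$\nu(a)-\nu(b)=N_a\bigl(\mu(b)-\mu(a)\bigr)+(N_b-N_a)\mu(b).$$

By (6) and (8), $N_b-N_a$ maps both $\Gamma(a)$ and $\sigma B$ into $CrB$. So the last term is $O(er)$, by (22). With $h=\|b-a\|>0$, (20), (12) and (10) show that the other term equals

$$c\,\bigl(t(\sigma)-t(h)\bigr)N_a(b-a)+O(er).$$

This is $O(er)$, because $(h^2/\sigma)\log(\sigma/h)\le h$.

*Step 3: the correction.* For $a\in A_i$ and $r>0$, define

$$\lambda(a,r)=\ell_i(a,r)-\ell_{i-1}(a,r),$$

$$Q_{a,r}(x)=\langle\nu(a),x-a\rangle+\tfrac12\lambda(a,r)\|N_a(x-a)\|^2.$$

By (15), $0\le\lambda(a,r)\le\log(\sigma/r)$, where $\sigma=r+d_{i-1}(a)$. If also $b\in A_i$, $s\asymp r$ and $\|b-a\|+\|x-a\|\lesssim r$, then

$$\|D^j(Q_{a,r}-Q_{b,s})(x)\|\le C\,e_i(a,r)\,r^{2-j}\qquad(j=0,1,2).\tag{24}$$

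For the linear terms, whose difference is $\langle\nu(a)-\nu(b),x-b\rangle+\langle\nu(a),b-a\rangle$, this follows from (23) and (18).

For the quadratic terms there are two cases. If $d_{i-1}(a)\le2\max\{r,\|a-b\|\}$, both coefficients $\lambda$ are $O(1)$, which suffices. Otherwise (8) applies, and the $j$th derivative of $\|N_a(x-a)\|^2-\|N_b(x-b)\|^2$ is $O(r^{3-j}/\sigma)$. Moreover $\lambda(a,r)\,r/\sigma\le1$, and $\lambda(a,r)-\lambda(b,s)=O(e_i(a,r))$ by (18). So (24) holds.

Take a Whitney partition of unity $\{\chi_\omega\}$ on $\mathbb R^m\setminus A_i$ [21, Chapter VI]. Let $r_\omega$ be the diameter of the corresponding cube, and $a_\omega$ a point of $A_i$ nearest to that cube. The supports have bounded overlap, $d_i\asymp r_\omega$ on the support of $\chi_\omega$, and $\|D^j\chi_\omega\|\le Cr_\omega^{-j}$. Set

$$\psi=\sum_\omega\chi_\omega Q_{a_\omega,r_\omega}\ \text{ off }A_i,\qquad\psi=0\ \text{ on }A_i,\qquad\Phi_i=\Phi_{i-1}+\psi.$$

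Let $x\notin A_i$, let $b\in A_i$ be nearest to $x$, and set $s=\|x-b\|$. By (24) and Leibniz's rule,

$$\|D^j(\psi-Q_{b,s})(x)\|\le C\,e_i(b,s)\,s^{2-j}\qquad(j=0,1,2).\tag{25}$$

For fixed $K$ the weights are bounded. So (25) and (23) show that $|\psi(x)-\langle\nu(a),x-a\rangle|/\|x-a\|^2$ is bounded for $a\in A_i$ and $x\ne a$. Thus $\nabla\psi=\nu$ on $A_i$. Furthermore,

$$\nabla\psi(x)=\nu(a)+\lambda(a,r)N_a(x-a)+O\bigl(e_i(a,r)\,r\bigr)\qquad(a\in A_i,\ \|x-a\|\le r).\tag{26}$$

For $x\in A_i$ this is (24) with $b=x$. For other $x$, start from (25), replace $Q_{b,s}$ by $Q_{b,r}$ using (19), and then replace $Q_{b,r}$ by $Q_{a,r}$ using (24). In particular, $\psi$ is $C^1$.

*Step 4: proof of (20).* Let $\|y-x\|\le r$, let $a\in A_i$ be nearest to $x$, and set $\rho=r+d_i(x)$. The pairs $(x,r)$ and $(a,\rho)$ are $i$-close, so their values of $e_i$ are comparable. One has

$$\nabla\psi(y)-\nabla\psi(x)=\lambda(a,\rho)N_a(y-x)+O(e_ir).$$

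If $d_i(x)\le2r$, this follows from (26) at $(a,\rho)$. Otherwise $d_i\asymp\rho$ on the segment from $x$ to $y$. There $D^2\psi=\lambda(a,\rho)N_a+O(e_i)$, by (25) and (24), and integration gives the formula.

In view of (20) for $i-1$, and (18), it remains to show that

$$H_i(a,\rho)-H_{i-1}(a,\rho)=\lambda(a,\rho)N_a+O(e_i).$$

If $a\in A_{i-1}$, both the left side and $\lambda(a,\rho)$ vanish. Otherwise set $\sigma=\rho+d_{i-1}(a)$. On $T_a^\perp$ the equation holds without error, by (12). On $T_a$, the eigenvalues of $E(a)$ are at least $d_{i-1}(a)/C$, by (7). So $L(a,\rho)-L(a,\sigma)=O(1)$ on $T_a$. There the left side has norm at most $C+(c_{i-1}-c_i)t(\sigma)$, which is $O(e_i)$ by (15).

*Step 5: proof of (21).* On $A_{i-1}$, neither the gradient nor the weights have changed. For $a\in A_i\setminus A_{i-1}$,

$$\nabla\Phi_i(a)=P_a\nabla\Phi_{i-1}(a)\in T_a.$$

In the notation of Step 1,

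$$\nabla\Phi_i(a)-c_i\xi(a)=P_a\bigl[\mu(a)+(c_{i-1}-c_i)\xi(a)\bigr].$$

The vector in brackets lies in $Ce_i\Gamma(a,\sigma)$, by (22), (11) at $(a,\sigma)$, and (15). Now apply (7). □

Proof of Theorem 1. Assume that $u=0$ and $f_j(0)=0$ for all $j$. In $\mathbb R^{n+1}$, let $X$ be the union of $D\times\{0\}$ and the graphs of the $f_j$. Take these sets, $F\times\{0\}$ and $\{0\}$ as the given subsets. Define

$$\Phi=K^{-2}\Phi_J,\qquad\phi(w)=\Phi(w,0),\qquad\varepsilon=\exp(-K^2).$$

Since $H_J$ and $e_J$ are bounded, (20) with $r=\|y-x\|$ shows that $\nabla\Phi$ is Lipschitz. By (21), $\nabla\Phi$ is stratified. Hence $\nabla\Phi(w,0)=(\nabla\phi(w),0)$ for $w\in D$, and (b) holds.

Let $a\in X$ and $0<r=\|y-a\|\le\varepsilon$. By (16), the number $\ell=K^{-2}\ell_J(a,r)$ is at least $1$, and has an upper bound depending only on $K$ and $J$. Also $e_J\le2\ell_J/K$. Applying $N_a$ to (20), and using (12), gives

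$$\|N_a\nabla\Phi(y)-\ell\,N_a(y-a)\|\le(C/K)\,\ell\,\|y-a\|.\tag{27}$$

At $a=0$, one has $N_a=I$ and $\ell=1$. So (a) holds when $K$ is large.

Now let $w\in\operatorname{int}D$, $a=(w,f_j(w))$ and $p\in\partial f_j(w)$. Then $(p,-1)$ is orthogonal to $T_a$. This is the projection formula of [4], and can be seen as follows. At a point of differentiability, $(\nabla f_j,-1)$ is orthogonal to every curve in the graph, and hence to $\Gamma$. By (6), orthogonality to $\Gamma$ passes to limits, and then to convex combinations. Finally, $\Gamma(a)$ spans $T_a$, by (7).

If $f_j(w)=0$, it follows that $\langle p,\nabla\phi(w)\rangle=0$. If $0<|f_j(w)|\le\varepsilon$, take $y=(w,0)$ in (27), and form the inner product with $(p,-1)$. This gives

$$|\langle p,\nabla\phi(w)\rangle-\ell f_j(w)|\le(C/K)(1+\|p\|)\,\ell\,|f_j(w)|.$$

Since $p$ is bounded and $C$ does not depend on $K$, (c) holds when $K$ is large. □

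## 4. Global kernels and the subgradient method

Call a function *coercive* if it tends to $+\infty$ as $\|x\|\to\infty$.

**THEOREM 3.** *Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz, subanalytic and coercive. Then $f$ is invex if and only if there is a coercive function $\phi$, with locally Lipschitz gradient, such that*

$$\langle p,\nabla\phi(w)\rangle\ge f(w)-\min f\qquad(w\in\mathbb R^n,\ p\in\partial f(w)).\tag{28}$$

Proof. If (28) holds, then $-\nabla\phi(w)$ is a kernel.

Conversely, let $f$ be invex, with $\min f=0$, and let $Z$ be its compact set of minima. Along each solution of $\dot x\in-\partial f(x)$, the derivative of $f$ equals $-\|\dot x\|^2$ almost everywhere, by the chain rule in [9, Section 5]. Subgradients are bounded away from zero on each compact set disjoint from $Z$. Hence $Z$ is uniformly globally asymptotically stable for this inclusion.

The converse Lyapunov theorem of Teel and Praly [22] applies to such a compact set, for any upper semicontinuous inclusion with nonempty compact convex values. Here it gives a smooth coercive $V\ge0$, vanishing exactly on $Z$, with $\langle p,\nabla V(w)\rangle\ge V(w)$ for all $p\in\partial f(w)$.

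Apply Theorem 1 with $u\in Z$ and $\delta=\frac12$, on a ball containing $\{f\le1\}$ in its interior. Call the resulting function $\phi_0$. For some $\varepsilon\in(0,1]$, the function $2\phi_0$ satisfies (28) on $\{f\le\varepsilon\}$. Outside that set, $V$ is bounded away from zero. Since $V$ is coercive, there is a smooth increasing $\vartheta$ with

$$\vartheta'(V)\,V\ge f+2\|p\|\,\|\nabla\phi_0\|$$

on $\{f\ge\varepsilon\}$, for all subgradients $p$. It can be chosen to grow so fast that $\phi=2\phi_0+\vartheta(V)$ is coercive. This $\phi$ satisfies (28). □

Consider now the projected stochastic subgradient method. Start from a fixed $x_0\in F$, with deterministic steps $\alpha_k>0$, and let

$$x_{k+1}\ \text{ be a nearest point of }F\text{ to }\ x_k-\alpha_kG_k,\tag{29}$$

chosen measurably. Conditionally on the history up to $x_k$, the random vector $G_k$ is assumed to have mean in $\partial f(x_k)$, and second moment at most $M(x_k)$. Here $M$ is a fixed locally bounded function. The method makes no use of the kernel.

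**THEOREM 4.** *Let $f$ be locally Lipschitz and subanalytic, let $F$ be closed and subanalytic, and let $(x_k)$ be generated by (29).*

*(a) For each local minimum $u$ of $f$ on $F$, there are $r_u>0$ and $\Lambda_u$, depending only on $f,F,u,M$, with the following property. Let $0<r\le r_u$, and let $\tau$ be the first $k$ with $\|x_k-u\|>r$. Then, for every $N$,*

$$\frac{r^2}4\,\mathbb P(\tau\le N)+\mathbb E\sum_{k<\min(\tau,N)}\alpha_k\bigl(f(x_k)-f(u)\bigr)\le\|x_0-u\|^2+\Lambda_u\sum_{k<N}\alpha_k^2,\tag{30}$$

*and each term of the sum on the left is nonnegative.*

*(b) Let $\sum\alpha_k^2<\infty$. Almost surely, if a local minimum is a cluster point of $(x_k)$, then $(x_k)$ converges to it.*

*(c) Let $F=\mathbb R^n$, and let $f$ be coercive and invex. For each $x_0$ and $\beta\in(0,1)$, there are $\gamma,C>0$ such that, for every $N$, the steps $\alpha_k=\gamma N^{-1/2}$ give*

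$$\frac1N\sum_{k<N}f(x_k)-\min f\le CN^{-1/2}$$

*with probability at least $1-\beta$. If instead $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$, then almost every bounded run converges to a minimum.*

Proof. (a) Take $\phi$ and $U$ from Theorem 2, with $\delta=\frac12$. Then $\frac14\|w-u\|^2\le\phi(w)\le\|w-u\|^2$. Choose $r_u$ so that $U$ contains the closed ball of radius $2r_u$ about $u$. Let $k<\tau$, $z=x_k-\alpha_kG_k$ and $s=\alpha_k\|G_k\|$. Then $\|x_{k+1}-z\|\le s$.

If $x_{k+1}\in U$, then $\nabla\phi(x_{k+1})$ is tangent to $F$, and so is orthogonal to $x_{k+1}-z$. Otherwise $\|x_{k+1}-u\|\le2\|x_{k+1}-x_k\|\le4s$, and (4) gives $\|\nabla\phi(x_{k+1})\|\le6s$. In both cases $\langle\nabla\phi(x_{k+1}),x_{k+1}-z\rangle\le6s^2$.

Let $L_0$ be a Lipschitz constant for $\nabla\phi$. Expanding $\phi(z)$ about $x_k$ and about $x_{k+1}$ gives

$$\phi(x_{k+1})\le\phi(x_k)-\alpha_k\langle G_k,\nabla\phi(x_k)\rangle+(L_0+6)\,\alpha_k^2\|G_k\|^2.$$

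Take conditional expectations, use (5), and sum over $k<\min(\tau,N)$. Since $\phi\ge0$, and $\phi(x_\tau)\ge r^2/4$ when $\tau$ is finite, (30) follows.

(b) Fix $r>0$ and $\beta\in(0,1)$. Cover the set of local minima by countably many open balls, centred at local minima $u_j$, with radii $\beta s_j$, where $s_j=\min\{r,r_{u_j}\}$. Let $\Omega_q$ be the event that the sequence visits the union of the first $q$ balls infinitely often, and $\limsup_{k,l\to\infty}\|x_k-x_l\|>2r$.

On $\Omega_q$, each visit to the $j$th ball is followed by an iterate at distance more than $s_j$ from $u_j$. Apply (30) conditionally, from the first visit to the union after time $k_0$. This gives

$$\mathbb P(\Omega_q)\le4\beta^2+4\max_{j\le q}\bigl(\Lambda_{u_j}s_j^{-2}\bigr)\sum_{k\ge k_0}\alpha_k^2.$$

Let $k_0\to\infty$, and then $q\to\infty$. The runs which have a local minimum as a cluster point, and satisfy $\limsup\|x_k-x_l\|>2r$, therefore lie in an event of probability at most $4\beta^2$. Since $\beta$ and $r$ are arbitrary, (b) follows.

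(c) Take $\phi\ge0$ from Theorem 3, and let $R>\phi(x_0)$. Compose $\phi$ with a smooth nondecreasing function which is the identity on $[0,R]$ and constant beyond $2R$. The composite belongs to $C^{1,1}(\mathbb R^n)$. Let $\tau$ be the first $k$ with $\phi(x_k)>R$. The argument of (a), now without projection, gives

$$R\,\mathbb P(\tau\le N)+\mathbb E\sum_{k<\min(\tau,N)}\alpha_k\bigl(f(x_k)-\min f\bigr)\le\phi(x_0)+\Lambda_R\sum_{k<N}\alpha_k^2.$$

Choose $R=2(\phi(x_0)+1)/\beta$, and then $\gamma$ with $\Lambda_R\gamma^2\le1$. By Markov's inequality, with probability at least $1-\beta$, one has $\tau>N$ and the sum on the left is at most $R$. This is the first assertion, with $C=R/\gamma$.

For the second, a bounded run has $\tau=\infty$ for some integer $R$. So almost every bounded run satisfies $\sum\alpha_k(f(x_k)-\min f)<\infty$. Since $\sum\alpha_k=\infty$, it has a minimum as a cluster point, and (b) applies. □

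In particular, take $\alpha_k=\gamma N^{-1/2}$ in (30), with $\gamma$ and $\|x_0-u\|$ small. Then, with probability as near to $1$ as desired, the first $N$ iterates stay near $u$ and their mean objective error is $O(N^{-1/2})$.

## 5. Examples

In these examples $u=0$, and $(x,y)$ denotes a point of $\mathbb R^2$.

*The squared distance must be deformed.* Let $f=|y-x^2|$. Where $x^2<y<2x^2$, the derivative of $f$ along $(x,y)$ is $y-2x^2<0$. So no positive multiple of $x^2+y^2$ satisfies (5), either for $f$ or for the polynomial $f^2$. However, $\phi=\frac12x^2+y^2$ gives $\langle p,\nabla\phi\rangle=f$ for every subgradient $p$.

*The kernel cannot always be continuously differentiable.* Let $f=h^2$, where $h=xy(y-x^2)(x-y^2)$. Suppose that (1) holds near $0$ with a $C^1$ kernel, and set $Z=-\eta(0,\cdot)$. Then

$$2h\,\langle\nabla h,Z\rangle\ge h^2.$$

Since $h$ changes sign across each of its four zero curves, $Z$ is tangent to them. Tangency to the axes gives $Z(0)=0$ and $Z'(0)=\operatorname{diag}(\lambda,\mu)$. As $Z_2(x,0)=0$, one has $Z_2(x,x^2)=(\mu+o(1))x^2$. Tangency to $y=x^2$ gives

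$$Z_2(x,x^2)=2xZ_1(x,x^2)=(2\lambda+o(1))x^2.$$

So $\mu=2\lambda$. Similarly $\lambda=2\mu$, and hence $Z'(0)=0$. At the point $(s,s)$ it follows that $\langle\nabla h,Z\rangle=o(s^4)$, while $h=s^4(1-s)^2$. This is a contradiction. Thus $C^{1,1}$ cannot be replaced by $C^2$ in Theorems 1 and 2, even for polynomials.

*The normalization $\eta(w,w)=0$ cannot be added.* The polynomial $f=(y^2-x^4)^2$ is invex. It vanishes at $(s,s^2)$, while at $(s,0)$ it has value $s^8$ and gradient $(8s^7,0)$. A Lipschitz kernel vanishing on the diagonal would give $s^8\le Cs^9$ for small $s>0$, which is false.

*Infeasible points must be excluded.* Minimize $xy$ subject to $x\ge0$, $y\ge0$. The origin is a minimum, and $\phi=\frac12(x^2+y^2)$ has the properties in Theorem 2. But the origin is a saddle point of $xy$ on $\mathbb R^2$. So (1) cannot hold on a full neighbourhood, and Martin's form of invexity cannot be replaced by that of Hanson or Craven.

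*Smoothness cannot replace subanalyticity.* On $\mathbb R$, let

$$f(s)=\int_0^{|s|}\exp(-1/v)\,\bigl(\sin^2(1/v)+\exp(-1/v^2)\bigr)\,dv.$$

This $C^\infty$ function is invex, since its only stationary point is its minimum. At $s_k=1/(k\pi)$, one has $f'(s_k)\le\exp(-k^2\pi^2)$, while $f(s_k)\ge ck^{-2}\exp(-(k+1)\pi)$ for some $c>0$. So $f(s_k)/f'(s_k)\to\infty$, and no kernel is bounded near the minimum.

## References

[1] A. Barik, S. Sra and J. Honorio, "Invex programs: first order algorithms and their convergence", arXiv:2307.04456 (2023).

[2] E. Bierstone and P.D. Milman, "Semianalytic and subanalytic sets", *Inst. Hautes Études Sci. Publ. Math.* **67** (1988), 5-42.

[3] J. Bochnak and S. Łojasiewicz, "A converse of the Kuiper-Kuo theorem", *Proceedings of Liverpool Singularities Symposium I*, 254-261 (Lecture Notes in Mathematics 192, Springer, Berlin, 1971).

[4] J. Bolte, A. Daniilidis, A. Lewis and M. Shiota, "Clarke subgradients of stratifiable functions", *SIAM J. Optim.* **18** (2007), 556-572.

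[5] E. Chzhen and S. Schechtman, "On convergence rates of subgradient descent on semialgebraic functions" (preprint, 2026).

[6] B.D. Craven, "Invex functions and constrained local minima", *Bull. Austral. Math. Soc.* **24** (1981), 357-366.

[7] B.D. Craven and B.M. Glover, "Invex functions and duality", *J. Austral. Math. Soc. Ser. A* **39** (1985), 1-20.

[8] D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions", *SIAM J. Optim.* **29** (2019), 207-239.

[9] D. Davis, D. Drusvyatskiy, S. Kakade and J.D. Lee, "Stochastic subgradient method converges on tame functions", *Found. Comput. Math.* **20** (2020), 119-154.

[10] C. Fefferman and P. Shvartsman, "Sharp finiteness principles for Lipschitz selections", *Geom. Funct. Anal.* **28** (2018), 1641-1705.

[11] M.A. Hanson, "On sufficiency of the Kuhn-Tucker conditions", *J. Math. Anal. Appl.* **80** (1981), 545-550.

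[12] O. Hinder, A. Sidford and N. Sohoni, "Near-optimal methods for minimizing star-convex functions and beyond", *Proceedings of the 33rd Conference on Learning Theory* (2020), 1894-1938.

[13] K. Kurdyka, "On a subanalytic stratification satisfying a Whitney property with exponent 1", *Real algebraic geometry (Rennes, 1991)*, 316-322 (Lecture Notes in Mathematics 1524, Springer, Berlin, 1992).

[14] L. Lai and M. Song, "On the diameter of subgradient sequences in o-minimal structures" (preprint, 2025).

[15] D.H. Martin, "The essence of invexity", *J. Optim. Theory Appl.* **47** (1985), 65-76.

[16] T. Mostowski, "Lipschitz equisingularity", *Dissertationes Math.* **243** (1985).

[17] A. Nishioka, "Revisiting invex functions: explicit kernel constructions and characterizations", arXiv:2510.05523 (2025).

[18] V.P. Palamodov, "Stability of motion and algebraic geometry", *Amer. Math. Soc. Transl. Ser. 2* **168** (1995), 5-20.

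[19] A. Parusiński, "Lipschitz stratification of subanalytic sets", *Ann. Sci. École Norm. Sup. (4)* **27** (1994), 661-696.

[20] I. Smart, "On the continuity of the kernel of invex functions", *J. Math. Anal. Appl.* **197** (1996), 548-557.

[21] E.M. Stein, *Singular integrals and differentiability properties of functions* (Princeton University Press, Princeton, 1970).

[22] A.R. Teel and L. Praly, "A smooth Lyapunov function from a class-KL estimate involving two positive semidefinite functions", *ESAIM Control Optim. Calc. Var.* **5** (2000), 313-367.

[23] C. Zălinescu, "A critical view on invexity", *J. Optim. Theory Appl.* **162** (2014), 695-704.

[24] "Resolution of the converse Lagrange-Dirichlet conjecture: stability classification for locally definable potentials", arXiv:2612.37970 (2026).
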